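\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Price of Stability of Strategic Networks with Localized Payoffs: A Short Proof via the Friendship Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network formation game of Vallam, Subramanian, Narayanam, Narahari and Narasimha, a player gains from each link, pays for each link, and earns a bridging benefit when its neighbors are not linked to one another. Their main theorem says that the price of stability is $1$ in four regions of the parameters. Its proof depends on a nontrivial lower bound for the number of triangles in a graph and on a separate edge-addition argument. We replace both by one inequality, which follows from counting non-neighbors and from $x+1/x\ge 2$. The resulting proof uses no outside result and covers all four regions for $n\ge4$ players. For $n\le 3$ we check each region directly; in some of them the statement fails. In a separate section we refine the count to find the price of stability exactly, for $n\ge4$, wherever it is defined.
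\end{abstract}

\section{Introduction}

People and organizations choose their contacts, and part of the value of a contact comes from standing between parties who have no direct tie \cite{burt}. When links are chosen selfishly, the networks that persist need not be those with the largest total payoff. The price of stability (PoS) \cite{ansh} measures this loss by comparing the best stable network with an efficient one.

Vallam et al.\ \cite{vallam} studied this question in a game where each payoff is determined by the player's immediate neighborhood. A link brings a benefit $\delta$ and costs $c$, and bridging is rewarded on the scale $\delta^2$. In terms of
\[
\lambda=\frac{\delta-c}{\delta^2},
\]
their main theorem \cite[Theorem 1]{vallam} asserts that PoS is $1$ when $-1<\lambda\le\frac13$ and when $\lambda>2$. Stability of the relevant networks is easy to check. The work lies in proving that they are efficient, and this paper gives a shorter way to do so.

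\subsection{Relevant Work}

Pairwise stability, and the study of its conflict with efficiency, are due to Jackson and Wolinsky \cite{jw}. Buskens and van de Rijt \cite{bvdr} and Kleinberg et al.\ \cite{kstw} analyze other games that reward bridging.

The closest work is \cite{vallam}. To show that the balanced complete bipartite graph is efficient, its authors replace the degree in each denominator of the bridging term by $n-1$. They then use the fact that a graph with $n$ nodes and $e$ edges has at least $n(4e-n^2)/9$ triangles. This bound goes back to Nordhaus and Stewart \cite{ns} and follows from a theorem of Bollob\'as \cite{boll}; it is the origin of the constant $\frac13$. The cases $\lambda=0$, $\lambda<0$ and $\lambda>0$ are treated in turn. For the complete graph, they outline a different argument that adds edges one at a time. The range $\frac13<\lambda\le2$ is the subject of two conjectures. The work also has conference and journal versions \cite{case,journal}, whose abstracts describe the same approach through extremal graph theory. Our comparisons and numbering refer to \cite{vallam}, the version we could consult in full.

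Our ingredients are known. Counting unlinked pairs through non-neighbors is in the spirit of Goodman \cite{goodman}. The other ingredient is the local form of Feld's friendship paradox \cite{feld}: the mean degree of a node's neighbors is, on average, at least the node's own degree. We use the proof found in Cantwell, Kirkley and Newman \cite{ckn}. The new step is to combine the two. If each node keeps its own degree in the denominator, the friendship paradox bounds the total bridging benefit directly, and triangles need not be counted.

\subsection{Our Contributions}

\begin{itemize}
\item \emph{Sections \ref{sec:model} and \ref{sec:stable}: Model and stable networks.} We recall the game and, for completeness, verify the two stability facts that are needed.
\item \emph{Section \ref{sec:eff}: Efficient networks.} One inequality (Lemma \ref{lem:main}) identifies the unique efficient network for $n\ge4$, both when $-1<\lambda<\frac12$ and when $\lambda>2$.
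\item \emph{Section \ref{sec:pos}: Price of stability.} The theorem of \cite{vallam} follows at once for $n\ge4$. That paper states no restriction on $n$; we settle $n\le 3$ and show that one is necessary.
\item \emph{Section \ref{sec:rest}: The remaining parameters.} This section is not needed for the theorem. For $n\ge4$ it proves Conjecture 1 of \cite{vallam}, proves Conjecture 2 for even $n$, corrects the latter for odd $n$, and computes PoS exactly.
\end{itemize}

\section{The Model with Localized Payoffs}\label{sec:model}

Fix $\delta,c\in(0,1)$. A network is a simple graph $G$ on $n$ players, with edge set $E$ and $e=|E|$. Node $i$ has neighborhood $N(i)$ and degree $d_i$. Let $p_i$ be the number of unordered pairs in $N(i)$ that are \emph{not} linked. The payoff of $i$ is
\[
u_i(G)=d_i(\delta-c)+\delta^2b_i,
\qquad\text{where}\qquad
b_i=d_i\,\frac{p_i}{\binom{d_i}{2}}=\frac{2p_i}{d_i-1}\quad(d_i\ge2).
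\]
A node of degree at most $1$ bridges nothing and has $b_i=0$, as in \cite[Example 1]{vallam}. Thus $0\le b_i\le d_i$.

From now on we measure payoffs in units of $\delta^2$. Node $i$ then receives $\lambda d_i+b_i$, and the total payoff is
\[
W(G)=2\lambda e+B(G),\qquad B(G)=\sum_i b_i .
\]

A network is \emph{efficient} if it maximizes $W$. It is \emph{pairwise stable} if no node gains by deleting one of its links and, whenever one end of a missing link would gain by adding it, the other end would lose. (Gains and losses are strict.) \emph{PoS} is the largest value of $W$ on a pairwise stable network divided by the maximum of $W$. It is defined when this maximum is positive.

Write $K_n$ for the complete graph. Write $T_n$ for the Tur\'an graph, the complete bipartite graph with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. It has $t=\lfloor n^2/4\rfloor$ edges. In $K_n$ every $b_i$ is $0$, and in $T_n$ with $n\ge4$ every $b_i$ equals $d_i$. Hence
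\[
W(K_n)=\lambda n(n-1),\qquad W(T_n)=2(1+\lambda)t\quad(n\ge4).
\]

\section{Topologies of Pairwise Stable Networks}\label{sec:stable}

The following calculation is that of \cite[Propositions 1 and 2]{vallam}.

\begin{proposition}\label{prop:stable}
Let $n\ge4$. Then $K_n$ is pairwise stable if $\lambda\ge0$, and $T_n$ is pairwise stable if $|\lambda|\le1$.
\end{proposition}

\begin{proof}
In $K_n$ no link is missing. A node that deletes a link still has $b_i=0$, so its payoff changes by $-\lambda\le0$.

In $T_n$ a node of degree $d\ge2$ has payoff $(1+\lambda)d$. After deleting a link it has at most $(1+\lambda)(d-1)$, which is no more. If it adds a link, the new neighbor is adjacent to all the old ones. So $p_i$ remains $\binom d2$, and $b_i$ becomes $d-1$. The payoff changes by $\lambda-1\le0$.
\end{proof}

\section{Topologies of Efficient Networks}\label{sec:eff}

\subsection{Unlinked Pairs in a Neighborhood}

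\begin{lemma}\label{lem:main}
Every graph satisfies
\[
\sum_{i:\,d_i>0}\frac{2p_i}{d_i}\le n(n-1)-2e .
\]
Consequently,
\begin{equation}\label{eq:two}
B(G)\le n^2-2e\qquad\text{and}\qquad B(G)\le 2\bigl(n(n-1)-2e\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Node $j$ has $n-1-d_j$ non-neighbors, so $2p_i\le\sum_{j\in N(i)}(n-1-d_j)$. Divide by $d_i$ and sum over the non-isolated nodes:
\[
\sum_{i:\,d_i>0}\frac{2p_i}{d_i}
\le n(n-1)-\sum_{\{i,j\}\in E}\Bigl(\frac{d_j}{d_i}+\frac{d_i}{d_j}\Bigr)
\le n(n-1)-2e .
\]
If $d_i\ge2$, then $b_i=2p_i/d_i+b_i/d_i$. The last term is at most $1$, and also at most $b_i/2$. Therefore
\[
b_i\le \frac{2p_i}{d_i}+1\qquad\text{and}\qquad b_i\le2\cdot\frac{2p_i}{d_i}.
\]
All other nodes have $b_i=0$, so summing gives \eqref{eq:two}.
\end{proof}

\subsection{The Efficient Graphs}

\begin{proposition}\label{prop:turan}
If $n\ge4$ and $-1<\lambda<\frac12$, then $T_n$ is efficient, and it is the only efficient graph up to isomorphism.
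\end{proposition}

\begin{proof}
If $e\le t$, then $b_i\le d_i$ gives
\begin{equation}\label{eq:sparse}
W(G)\le2(1+\lambda)e\le W(T_n).
\end{equation}
If $e\ge t+1$, the first bound in \eqref{eq:two} and $n^2\le4t+1$ give
\[
W(G)\le n^2-2(1-\lambda)e\le4t+1-2(1-\lambda)(t+1)=W(T_n)-(1-2\lambda)<W(T_n).
\]
So $T_n$ is efficient.

Uniqueness is not needed for the price of stability, and follows from the standard argument for Mantel's theorem (see \cite{az}). Equality in \eqref{eq:sparse} forces $e=t$ and $b_i=d_i$ for all $i$, so $G$ has no triangle. Take a node of maximum degree $\Delta$, and let $A$ be the complement of its neighborhood. Every edge meets $A$, so $t\le\sum_{i\in A}d_i\le\Delta(n-\Delta)\le t$. Equality means that $A$ contains no edge and that each node of $A$ is joined to all $\Delta$ nodes outside $A$. Thus $G$ is complete bipartite with $t$ edges, and so it is $T_n$.
\end{proof}

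\begin{proposition}\label{prop:complete}
If $\lambda>2$, then $K_n$ is the only efficient graph.
\end{proposition}

\begin{proof}
By the second bound in \eqref{eq:two},
\[
W(G)\le W(K_n)-(\lambda-2)\bigl(n(n-1)-2e\bigr),
\]
and $n(n-1)-2e>0$ unless $G=K_n$.
\end{proof}

\section{Price of Stability}\label{sec:pos}

\begin{theorem}\label{thm:main}
Let $n\ge4$. Then PoS is $1$ if $-1<\lambda<\frac12$ or $\lambda>2$. In particular, it is $1$ in the four regions of \cite[Theorem 1]{vallam}:
\begin{enumerate}
\item[(i)] $\delta>c$ and $\delta-c>2\delta^2$, that is, $\lambda>2$;
\item[(ii)] $\delta>c$, $\delta^2>\delta-c$ and $\delta^2\ge3(\delta-c)$, that is, $0<\lambda\le\frac13$;
\item[(iii)] $\delta=c$, that is, $\lambda=0$;
\item[(iv)] $\delta<c$ and $\delta^2>c-\delta$, that is, $-1<\lambda<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions \ref{prop:stable}--\ref{prop:complete}, $T_n$ in the first range and $K_n$ in the second are both pairwise stable and efficient. Their total payoffs are positive.
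\end{proof}

\noindent\emph{Remark (fewer than four players).} For $n=2$, the single link is stable and efficient in (i) and (ii). In (iii) and (iv), and always for $n=1$, the maximum of $W$ is $0$ and PoS is undefined.

For $n=3$, the graphs with $0,1,2,3$ edges have $W=0,\ 2\lambda,\ 4\lambda+2,\ 6\lambda$. PoS is $1$ in (i), by the triangle, and in (iii), by the path. In (ii) only the path is efficient, but its two ends gain by linking, so PoS is less than $1$. In (iv) with $\lambda>-\frac12$ only the path is efficient, but an end gains by deleting its link, so PoS is again less than $1$. For $\lambda\le-\frac12$ it is undefined. Hence the assumption $n\ge4$ cannot be dropped from Theorem \ref{thm:main}.

\section{The Remaining Parameters}\label{sec:rest}

The proof of the main theorem is complete. We now show that doing the count of Lemma \ref{lem:main} edge by edge closes the gap $\frac12\le\lambda\le2$. Let $n\ge4$ and $m=\lceil n/2\rceil$, and put
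\[
\rho=\frac{2t}{n(n-1)-2t}=\frac{m}{m-1}.
\]
The two expressions agree because $t=m^2$ when $n=2m$, and $t=m(m-1)$ when $n=2m-1$.

\begin{lemma}\label{lem:sharp}
For $n\ge4$, every graph satisfies $B(G)\le\rho\bigl(n(n-1)-2e\bigr)$.
\end{lemma}

\begin{proof}
For an edge $\{i,j\}$, let $w_{ij}$ be the fraction of the other $d_i-1$ neighbors of $i$ that are not adjacent to $j$, with $w_{ij}=0$ if $d_i=1$. Then $b_i=\sum_{j\in N(i)}w_{ij}$. Put
\[
r_{ij}=(n-1)\Bigl(\frac1{d_i}+\frac1{d_j}\Bigr)-2\ \ge\ 0 .
\]
The sum of $r_{ij}$ over the edges is at most $n(n-1)-2e$, so it suffices to show that $w_{ij}+w_{ji}\le\rho\,r_{ij}$. Let $s=d_i+d_j$.

If $s\le n$, then $1/d_i+1/d_j\ge1/d_i+1/(n-d_i)\ge n/t$. Hence $\rho\,r_{ij}\ge2\ge w_{ij}+w_{ji}$.

If $s\ge n+1$, then $i$ and $j$ have at least $s-n\ge1$ common neighbors. Using $1/x+1/y\ge4/(x+y)$ twice,
\[
w_{ij}+w_{ji}\le2-\frac{4(s-n)}{s-2}
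=\frac{s}{s-2}\Bigl(\frac{4(n-1)}{s}-2\Bigr)\le\frac{s}{s-2}\,r_{ij}.
\]
Finally, $s\ge n+1\ge2m$ gives $s/(s-2)\le\rho$.
\end{proof}

\begin{theorem}\label{thm:all}
For $n\ge4$, the efficient graphs and PoS are as in Table \ref{tab}. In particular, PoS exceeds $1-\frac1{2m}$ whenever it is defined.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Range & Efficient graphs & PoS\\
\hline
$\lambda\le-1$ & the empty graph (unique if $\lambda<-1$) & undefined\\
$-1<\lambda\le1$ & $T_n$ only & $1$\\
$1<\lambda<\rho$ & $T_n$ only & $(1+1/\rho)/(1+1/\lambda)$\\
$\lambda=\rho$ & include $T_n$ and $K_n$ & $1$\\
$\lambda>\rho$ & $K_n$ only & $1$\\
\hline
\end{tabular}
\caption{Efficiency and price of stability for $n\ge4$.}\label{tab}
\end{table}

\begin{proof}
The first row follows from $W(G)\le2(1+\lambda)e$. Now let $\lambda>-1$. By Lemma \ref{lem:sharp},
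\[
W(G)\le L(e):=2\lambda e+\rho\bigl(n(n-1)-2e\bigr).
\]
The function $L$ is affine with slope $2(\lambda-\rho)$. It equals $W(T_n)$ at $e=t$ and $W(K_n)$ at $e=\binom n2$. This gives the efficient graphs for $\lambda\ge\rho$. For $\lambda<\rho$ it shows that every graph with $e>t$ is worse than $T_n$. Graphs with $e\le t$ are covered by \eqref{eq:sparse} and its equality case, which use only $\lambda>-1$.

Proposition \ref{prop:stable} now gives PoS $=1$ for $-1<\lambda\le1$ and for $\lambda\ge\rho$. Suppose that $1<\lambda<\rho$. Adding a link at $i$ cannot decrease $p_i$. If $d_i\ge2$, the new bridging term is therefore at least $2p_i/d_i\ge b_i-1$; if $d_i\le1$, it is at least $b_i=0$. So both ends of any missing link gain at least $\lambda-1>0$ by adding it, and $K_n$ is the only pairwise stable graph. Thus
\[
\mathrm{PoS}=\frac{\lambda n(n-1)}{2(1+\lambda)t}=\frac{1+1/\rho}{1+1/\lambda}>\frac{1+1/\rho}{2}=1-\frac1{2m}.\qedhere
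\]
\end{proof}

\noindent\emph{Remark.} Conjecture 1 of \cite{vallam} says that $T_n$ is efficient for $\frac13<\lambda\le1$, which Theorem \ref{thm:all} confirms for $n\ge4$. Conjecture 2 places the change from $T_n$ to $K_n$ at $\lambda=n/(n-2)$. This equals $\rho$ for even $n$, but for odd $n$ the correct value is $\rho=(n+1)/(n-1)$. For example, $n=5$, $\delta=0.5$ and $c=0.1$ give $\lambda=1.6<\frac53$, yet $W(K_5)=32>31.2=W(T_5)$.

\section{Conclusions and Future Work}

The price of stability theorem for localized payoffs rests on a single count: the unlinked pairs in each neighborhood, weighted by inverse degree, are controlled by the number of missing links. For $n\ge4$, a refinement of the count shows that stability and efficiency conflict only when $1<\lambda<\rho$, an interval of length $1/(\lceil n/2\rceil-1)$. Vallam et al.\ also suggest weighting the bridging benefit by a general increasing function of the degree. It would be interesting to know for which such functions the same method finds the efficient networks.

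\end{document}
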